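# Minimum Expected Distortion in Gaussian Layered Broadcast Coding: Exact Second-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent in $N$ uses of a slowly fading channel whose state is known only to the receiver. The source is described in successive layers, and the receiver outputs as many as it can trust, with probability at most $\epsilon$ of outputting a wrong one. For infinite $N$, the expected distortion is minimized by a continuum of layers. We find the exact leading term of the excess distortion at finite $N$, over all source and channel codes with at most $N^2$ layers under a per-codeword power constraint. It equals $c\,(\theta/N)^{2/3}$, where $\theta=\ln(1/\epsilon)-\frac13\ln N$ and $c$ is an explicit integral of the limiting power distribution. The result holds for $e^{-o(N)}\le\epsilon\le N^{-2/3}$, at any fixed SNR and bandwidth ratio. The fading density $f$ is assumed smooth and positive with finite mean, and $\gamma^2f(\gamma)$ strictly unimodal, as in Rayleigh fading with any diversity order. Every code that attains this term departs from the continuum in the same way: its decoded rate has an asymptotically uniform error of known width. An explicit multiple of $(N/\theta)^{1/3}$ layers is necessary and sufficient. The corresponding results hold for expected capacity.

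## I. Introduction

We study a Gaussian source that must be delivered within one block of a slowly fading channel whose state is unknown to the transmitter. In layered broadcast coding the source is described in successive refinements, and the receiver keeps as many as it can decode. Ng, Gündüz, Goldsmith and Erkip [1] found the power distribution over a continuum of layers that minimizes the expected distortion. Their solution takes the blocklength $N$ to infinity first, which a delay-limited system cannot do. We ask exactly how much distortion a finite block adds, and what replaces the continuum.

Superposition coding was introduced in [2] and shown to be optimal for the Gaussian broadcast channel in [3]. The continuum of layers that maximizes expected capacity is derived in [4]. The distortion-minimizing continuum is obtained by a limiting recursion in [1] and by the calculus of variations in [5], whose parametrization by noise level we use. Designs with finitely many layers at infinite blocklength are surveyed in [6].

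At finite blocklength, the rate of a Gaussian channel falls short of capacity by a term of order $N^{-1/2}$ [7]. For a single layer under quasi-static fading, the outage capacity is approached within $O(\ln N/N)$ [8]. An achievability result of this kind for two fading receivers is given in [9], and the second-order region of the two-receiver Gaussian broadcast channel is determined in [10]. Achievability bounds for a given number of layers under Rayleigh fading appear in [11]. On the source side, [12] constructs successive refinement codes that lose $O(\ln N)$ nats per layer. These works do not give a converse against the continuum, where the number of layers must grow with $N$.

The order of the loss is easy to guess. Approximating the continuum by $M$ layers costs $M^{-2}$, as in high-resolution quantization [13]. Spending $\theta$ nats per layer on error detection, as in decoding with erasures [14], costs $M\theta/N$. The balance is $(\theta/N)^{2/3}$. This does not identify the best margin $\theta$ or the coefficient, and it says nothing about codes that are not built by superposition. We determine both quantities over all layered codes, and we describe the codes that attain them. When $\epsilon$ is polynomially small, the term in question is much smaller than the $N^{-1/2}$ fluctuations of the channel, and an extra loss of $\ln N$ nats per layer would already change its coefficient.

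The converse starts from Stam's inequality [15], the estimation-theoretic proof of the broadcast converse [16], and the pointwise information-estimation identity of [17]. The source code uses the second-moment method for a branching random walk confined to a tube, as in [18].

Section II gives the model and Section III states the results. The code is constructed in Section IV and proved optimal in Section V. Section VI treats Rayleigh fading with diversity, and Section VII concludes.

## II. System Model

The source $S\sim\mathcal{CN}(0,I_K)$ is sent in $N=bK$ channel uses, where the bandwidth ratio $b>0$ is fixed. The channel power gain $\gamma$ has density $f$ and is constant over the block. After dividing by the channel coefficient, the receiver observes

$$Y_\nu=X+\sqrt\nu\,Z,\qquad \nu=1/\gamma,\qquad Z\sim\mathcal{CN}(0,I_N).\tag{1}$$

The noise level $\nu$ has density $g(\nu)=\gamma^2f(\gamma)$.

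**Assumption A.** The density $f$ is positive and continuously differentiable on $(0,\infty)$ and has finite mean. The derivative of $\gamma^2f(\gamma)$ is positive below some point and negative above it.

A *layered code* consists of the following.

1. A map from $S$ to a string $W=(W_1,\dots,W_M)$ over finite alphabets, with $M\le N^2$.
2. A map from $W$ to an input $X$ with $\|X\|^2\le NP$.
3. A reconstruction $\hat s(v)$ for every string $v$ of length $0,\dots,M$.
4. A possibly randomized decoder that maps $(Y_\nu,\nu)$ to such a string $\hat v$.

These maps are otherwise arbitrary. An *error* occurs if $\hat v$ is not a prefix of $W$, so stopping early is not an error. Let $D(N,\epsilon)$ be the infimum of $\mathrm E\|S-\hat s(\hat v)\|^2/K$ over layered codes with error probability at most $\epsilon$. Both quantities are averaged over the source, the fading and the noise.

Write $W^j$ for the prefix of length $j$, and put

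$$\ell(v)=-\ln\Pr(v\text{ is a prefix of }W).$$

The *decoded rate* is $\hat R=\ell(\hat v)/N$. In the expected capacity problem there is no source and $W$ is uniform. We let $\bar R(N,\epsilon)$ be the supremum of $\mathrm E[\hat R\,\mathbf 1\{\text{no error}\}]$ under the same constraints.

Throughout, $N\to\infty$ with $\epsilon\le N^{-2/3}$ and $\ln(1/\epsilon)=o(N)$. Define

$$\theta=\ln\frac1\epsilon-\frac13\ln N,\qquad \delta=(\theta/N)^{1/3}.\tag{2}$$

Then $\theta\ge\frac13\ln N$, $\delta\to0$, and

$$\epsilon+\frac{\ln N}{N}+\frac1{N\delta}+\sqrt{\frac\delta N}=O\Big(\frac{\delta^2}{\sqrt\theta}\Big)=o(\delta^2).\tag{3}$$

Below, $c$ and $C$ are positive constants that depend on neither $N$ nor the code.

## III. Minimum Expected Distortion

We first recall the continuum solution. The function $\nu g(\nu)-\int_0^\nu g$ has derivative $\nu g'(\nu)$, so there is a unique $\nu_o$ beyond the mode of $g$ with

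$$\nu_o\,g(\nu_o)=\int_0^{\nu_o}g.\tag{4}$$

On the *active range* $[\nu_o,\nu_P]$ put

$$u(\nu)=\big(g(\nu)/g(\nu_P)\big)^{1/(1+b)},\tag{5}$$

and extend $u$ by constants on both sides. The endpoint $\nu_P$ is fixed by $\int_0^\infty(u-1)\,d\nu=P$.

Let $V(\nu)=\int_0^\nu u$. The realized rate is $R=\ln u$, the cumulative power is $T=V/u-\nu$, and the power distribution is $\rho=-dT/d\gamma$. With $\gamma_o=1/\nu_o$ and $\gamma_P=1/\nu_P$, differentiation gives

$$\rho=\frac{2/\gamma+f'/f}{1+b}\Big(T+\frac1\gamma\Big),\qquad T(\gamma_o)=0,\qquad T(\gamma_P)=P.$$

This is the solution of [1], and its expected distortion is $D^*=\int g\,u^{-b}$. On the active range define

$$\lambda(\gamma)=\Big(\frac{12\,\gamma^2\rho(\gamma)}{1+b}\Big)^{1/3},\qquad M^*=\frac1\delta\int_{\gamma_P}^{\gamma_o}\frac{dR(\gamma)}{\lambda(\gamma)}.\tag{6}$$

**Theorem 1.** *Fix $b,P>0$ and a density satisfying Assumption A. Let $\epsilon\le N^{-2/3}$ and $\ln(1/\epsilon)=o(N)$. Then*

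$$D(N,\epsilon)=D^*+\delta^2\,\frac{b(1+b)}8\int_{\gamma_P}^{\gamma_o}\lambda^2e^{-bR}f\,d\gamma+o(\delta^2).\tag{7}$$

*This is attained with $\lceil M^*\rceil$ layers. Moreover, every sequence of layered codes that meets the error constraint and attains (7) has two properties.*

1. *Given $\gamma_P<\gamma<\gamma_o$, the variable $(\hat R-R(\gamma))/(\delta\lambda(\gamma))$ converges in law to the uniform distribution on $[-\frac12,\frac12]$.*
2. *The number of layers is at least $(1-o(1))M^*$.*

**Theorem 2.** *Under the same assumptions, define $R,\lambda,M^*$ with $b=0$, and let $\bar R^*=\int Rf\,d\gamma$. Then*

$$\bar R(N,\epsilon)=\bar R^*-\frac{\delta^2}8\int_{\gamma_P}^{\gamma_o}\lambda^2f\,d\gamma+o(\delta^2).\tag{8}$$

*The remaining statements of Theorem 1 hold with (8) in place of (7).*

The proofs use the multiplier $\mu=b\,g(\nu_P)$ and the function

$$\Phi_\nu(x)=g(\nu)\,(x^{-b}-u^{-b})+\mu\,(x-u),\qquad x\ge1.\tag{9}$$

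On the active range put $a=-du/d\nu>0$ and $\kappa=(1+b)\mu u\lambda^2/8$. There $\mu u=bg\,u^{-b}$ and $\gamma^2\rho=aV/u^2$. Together with (4), these give

$$\Phi_\nu'(u)=0,\quad \Phi_\nu''(u)=\frac{8\kappa}{(u\lambda)^2},\quad \mu aV=\tfrac23\kappa u\lambda,\quad \int_0^\nu bg\,u^{-b}=\mu V(\nu).\tag{10}$$

The coefficient of $\delta^2$ in (7) is $\int_{\nu_o}^{\nu_P}\kappa\,d\nu$.

## IV. Layered Broadcast Coding with Finitely Many Layers

Let $M=\lceil M^*\rceil$. Choose $1=u_0<\dots<u_M=u(\nu_o)$ so that the rates $\ln u_j$ are equally spaced in the coordinate $\int dR/\lambda$. Let $\nu_j$ be the average of the inverse function of $u$ over $[u_{j-1},u_j]$. Both $u_j-u_{j-1}$ and $\nu_j-\nu_{j+1}$ are of exact order $\delta$. Put

$$T_j=\frac1{u_j}\sum_{i>j}(u_i-u_{i-1})\nu_i,\qquad t_j=N\ln\frac{u_j}{u_{j-1}}.$$

Then $T_0=P$ and $T_M=0$. Layer $j$ gets power $T_{j-1}-T_j=O(\delta)$ and an alphabet of size $m_j=\lfloor e^{t_j-\theta}/\theta\rfloor$. Write $r_j=\sum_{i\le j}\ln m_i$.

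### A. Source code

**Lemma 1.** *There is a source code with these alphabets and $\|\hat s(v)\|^2\le K$ such that, for all $j$,*

$$\mathrm E\|S-\hat s(W^j)\|^2/K\le e^{-r_j/K}+C\sqrt{\delta/N}.$$

*Proof.* Let $\Omega=C_1\sqrt{N\delta}$, $D_0=1$, and $D_j=e^{-(r_j-\Omega)/K}$ for $j\ge1$. Label the edges at depth $j$ of the code tree with independent $\mathcal{CN}(0,(D_{j-1}-D_j)I_K)$ vectors. Let $\hat s(v)$ be the sum along the path to $v$.

Fix $s$ with $\|s\|^2=K$. Along a path put

$$\xi_j=(s-\hat s_j)/\sqrt{D_j},\qquad L_j=D_j^{-K}e^{K-\|\xi_j\|^2}.$$

Call the path *good* if $|\|\xi_j\|^2-K|\le\sqrt{N\delta}$ for all $j$.

The process $L_j$ is a likelihood-ratio martingale with $L_0=1$. Under the law tilted by $L_M$,

$$\xi_j=\sqrt{1-y_j}\,\xi_{j-1}+\sqrt{y_j}\,Z_j,\qquad y_j=1-D_j/D_{j-1}\asymp\delta,$$

with independent standard Gaussian vectors $Z_j$. From any point of the tube, $\|\xi_j\|^2-K$ is a sum of three terms: a number of modulus at most $\sqrt{N\delta}$, a centered Gaussian with standard deviation of exact order $\sqrt{N\delta}$, and a term of order $\delta\sqrt N$. Each step therefore stays in the tube with probability at least $c$.

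Let $\mathcal N=e^{-r_M}\sum L_M$, summed over good paths. Then $\mathrm E\mathcal N\ge c^M$. Paths with no common edge are independent. Given one good path, the paths that share exactly $j\ge1$ edges with it contribute at most $e^{-r_j}L_j\le e^{\sqrt{N\delta}-\Omega}$ to $\mathcal N$ in conditional mean. By Chebyshev's inequality,

$$\Pr(\mathcal N=0)\le Me^{\sqrt{N\delta}-\Omega}c^{-M}\le1/N$$

for large $C_1$, since $M=O(\sqrt{N\delta})$.

Fix a tree that has a good path for all but a fraction $1/N$ of the sphere. Encode $s=\sqrt K\,S/\|S\|$ by such a path when one exists. Project all reconstructions onto the ball of radius $\sqrt K$, which does not increase their distance to $s$. Finally, $\|S\|/\sqrt K$ is independent of $s$ and has mean $1-O(1/K)$, so replacing $s$ by $S$ adds $O(1/K)$ to the distortion. ∎

### B. Channel code

Regard $\mathbb C^N$ as $\mathbb R^{2N}$. For each string of length $j$, draw a vector of squared norm $N(T_{j-1}-T_j)$ uniformly from the orthogonal complement of the vectors of its proper prefixes. Transmit the sum of the vectors along $W$, so that $\|X\|^2=NP$.

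Let $\Pi_v$ be the projection onto the orthogonal complement of the vectors along $v$. The decoder outputs the string that minimizes $u_{|v|}\|\Pi_vY_\nu\|^2/N$. The score of the true prefix $W^j$ is

$$\Sigma_j(\nu)=u_j(T_j+\nu)+\sqrt\nu\,\alpha_j+\nu\beta_j,\tag{11}$$

where

$$\alpha_j=2u_j\,\mathrm{Re}\langle\Pi_{W^j}X,Z\rangle/N,\qquad \beta_j=u_j\big(\|\Pi_{W^j}Z\|^2/N-1\big).$$

Let $j^*$ minimize $\Sigma_j$. By rotation invariance, its law depends on neither $W$ nor the codebook.

Consecutive lines $u_j(T_j+\nu)$ differ by $(u_j-u_{j-1})(\nu-\nu_j)$. The lowest has index $j_0=\#\{j:\nu_j>\nu\}$. A line whose index differs from $j_0$ by $k\ge1$ is higher by at least $c\delta k\,(d_\nu+(k-1)\delta)$, where $d_\nu=\min_j|\nu-\nu_j|$. Define

$$\Xi=\max_{j\ne j_0}\frac{|\alpha_j-\alpha_{j_0}|+|\beta_j-\beta_{j_0}|}{|j-j_0|}+\Big(1+\frac{\|Z\|^2}N\Big)\frac{\ln N}N.$$

Each numerator has $L^4$ norm at most $C\sqrt{|j-j_0|\delta/N}$. Summing fourth moments gives $\|\Xi\|_4\le C\delta^2/\sqrt\theta$.

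Put $z_j=N\ln(\Sigma_j/\Sigma_{j^*})$. If $z_j\le4\ln N$ and $k=|j-j_0|\ge1$, then (11) gives

$$\delta\,(d_\nu+(k-1)\delta)\le C(1+\nu)\,\Xi.\tag{12}$$

Hence $k\le1+C\Xi/\delta^2$. For $\nu\le2\nu_P$ this is immediate. For larger $\nu$, (12) forces $\Xi\ge c\delta$, and we use $k\le M$.

From now on let $k=|j^*-j_0|$. The set $\{\nu:d_\nu\le\delta\theta^{-1/4}\}$ has vanishing measure, and outside it (12) gives $\Pr(k\ge1)\to0$. Thus

$$\mathrm E[k\,\Xi]=o(\delta^2)\ \text{ uniformly in }\nu,\qquad \int_0^{2\nu_P}\mathrm Ek^2\,d\nu\to0.\tag{13}$$

### C. Error probability

Consider a string $v$ of length $j+n$ that leaves $W$ after $j$ symbols. It can win only if

$$L:=N\ln\frac{\|\Pi_{W^j}Y_\nu\|^2}{\|\Pi_vY_\nu\|^2}\ \ge\ t+z_j,\qquad t=t_{j+1}+\dots+t_{j+n}\asymp nN\delta.$$

Given $Y_\nu$ and the transmitted vectors, the last $n$ vectors of $v$ span a uniformly random subspace of the range of $\Pi_{W^j}$. So $e^{-L/N}$ has the $\mathrm{Beta}(N-\frac{j+n}2,\frac n2)$ law. Using $xe^{-x}\le1-e^{-x}\le x$, the density of $L$ at $y$ is at most

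$$e^{-(1-M/N)y}\,y^{n/2-1}/\Gamma(n/2).$$

For $y\ge t$ this bound has logarithmic derivative below $-\frac12$. Since $tM/N\le Cn$, the string wins with probability at most $C^n(N\delta)^{n/2-1}e^{-t-z_j/2}$.

There are at most $e^t(e^{-\theta}/\theta)^n$ such strings. The sum over $n$ is geometric with ratio

$$C\sqrt{N\delta}\,e^{-\theta}/\theta=C\epsilon N^{2/3}\theta^{-5/6}\to0,$$

and it is at most $C\epsilon\,\theta^{-7/6}e^{-z_j/2}$. By the bound following (12), $\mathrm E\sum_je^{-z_j/2}\le C$. The average error probability is therefore $o(\epsilon)$, and we fix a codebook with error probability at most $\epsilon$.

### D. Expected distortion

The reconstructions are bounded, so errors add $o(\delta^2)$ to the distortion. By Lemma 1, the choice of $m_j$, and the bound on $k$, the expected distortion is at most

$$\mathrm E[u_{j^*}^{-b}]+b\delta^3\int g\,u^{-b}j_0\,d\nu+o(\delta^2).$$

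By (10), the second term equals

$$\delta^3\sum_j\mu V(\nu_j)=\delta^2\int_{\nu_o}^{\nu_P}\frac{\mu aV}{u\lambda}\,d\nu+o(\delta^2)=\tfrac23\delta^2\!\int\kappa+o(\delta^2).$$

For the first term, note that $\min_j\Sigma_j$ vanishes at $\nu=0$. Its derivative is $u_{j^*}+\alpha_{j^*}/(2\sqrt\nu)+\beta_{j^*}$ almost everywhere. At $\nu=2\nu_P$ it is at least $\Sigma_0-Ck\Xi$, and there $\mathrm E\Sigma_0=V(2\nu_P)$. Replacing $j^*$ by $j_0$ in $\alpha$ and $\beta$ changes them by at most $k\Xi$. Also $\mathrm E\alpha_{j_0}=0$ and $|\mathrm E\beta_{j_0}|\le CM/N$. By (13),

$$\mathrm E\int_0^{2\nu_P}(u_{j^*}-u)\,d\nu\ge-o(\delta^2).\tag{14}$$

Beyond $2\nu_P$ we have $u_{j^*}^{-b}\le1=u^{-b}$. So (9) and (14) give

$$\mathrm E[u_{j^*}^{-b}]\le D^*+\mathrm E\int_0^{2\nu_P}\Phi_\nu(u_{j^*})\,d\nu+o(\delta^2).$$

Since $|\Phi_\nu'(x)|\le C(|x-u|+d_\nu)$, inequality (12) yields

$$|\Phi_\nu(u_{j^*})-\Phi_\nu(u_{j_0})|\le C(k^2\delta^2+k\Xi),$$

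which is negligible by (13). Finally, $u_{j_0}-u$ vanishes off the active range. On that range it is a centered sawtooth of height $(1+o(1))\delta u\lambda$. Hence $\int\Phi_\nu(u_{j_0})=\frac13\delta^2\int\kappa+o(\delta^2)$. This proves the upper bound in (7).

## V. Optimality of Discrete Layers

Take any sequence of codes with error probability at most $\epsilon$ and expected distortion $D\le D^*+C\delta^2$. We will show that the slope of the realized entropy power of the output bounds the decoded rate. A string that is trusted at one noise level remains more likely than not at somewhat higher levels. Each decrease in the decoded rate therefore wastes a fixed amount of power, however small the decrease is.

### A. Reductions

A receiver can add noise. We may therefore move fading probability toward smaller $\nu$ and let the decoder restore the original noise level. The law of $(S,\hat v)$ does not change.

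Let $\nu_*<\nu_o$ satisfy $g(\nu_*)=g(\nu_o)$. Fix a small $\nu_-<\nu_*$ and a large $\nu_+$, and put $I=[\nu_-,\nu_+]$. By (4), the excess of $g$ over $g(\nu_o)$ on $(\nu_*,\nu_o)$ equals its deficit on $(0,\nu_*)$. Use the excess to fill the deficit on $(\nu_-,\nu_*)$, and place the remainder at $\nu_*$.

This atom and the mass below $\nu_-$ form the *strong class*. It has probability $\nu_-g(\nu_o)$. For small $\nu_-$, its mean gain is at most

$$\frac1{\nu_*}+\frac{\mathrm E[\gamma\,\mathbf 1\{\gamma>1/\nu_-\}]}{\nu_-g(\nu_o)}\le\frac1{\nu_-}.$$

Also spread the mass above $\nu_+$ uniformly over $(\nu_+/2,\nu_+)$.

From now on $g$ denotes the resulting density on $I$, without the strong class. It is bounded below, equals $g(\nu_o)$ on $[\nu_-,\nu_o]$, and is at most $g(\nu_P)$ beyond $\nu_P$. Nothing changes on the active range, and $D^*$ is unchanged. With this $g$ in (9),

$$\Phi_\nu(x)\ge c\min\{(x-u)^2,|x-u|\},\qquad \nu\in I,\ x\ge1.\tag{15}$$

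We use the same $S$, $Z$ and decoder randomness for all $\nu$. Conditioning on $Y=Y_\nu$ always includes the decoder randomness.

Call a string *heavy* if its posterior probability $\Pr(v|Y)$ of being a prefix of $W$ exceeds $\frac12$. The heavy strings form a chain. Bayes' rule and the power constraint give

$$\ell(v)\le-\ln\Pr(v|Y)+C(N+\|Y\|^2).\tag{16}$$

Let $\tilde v=\hat v$ if $\hat v$ is heavy, and let $\tilde v$ be empty otherwise. Put $\hat u=e^{\ell(\tilde v)/N}$. Let $\epsilon_\nu$ be the error probability given $\nu$, so that $\int_I\epsilon_\nu\le C\epsilon$. Except with probability $3\epsilon_\nu$, the string $\hat v$ is correct and heavy.

Call $\nu$ *secure* if $\hat v$ is correct and $\Pr(\hat v|Y_\nu)\ge1-e^{-\theta}$. By Markov's inequality,

$$\int_I\Pr(\nu\text{ is not secure})\,d\nu\le C\epsilon e^\theta=CN^{-1/3}=o(\delta).\tag{17}$$

Call a variable *tame* if it is bounded by $\exp(C+C\|Z\|^2/N)$. Its integral over any event $A$ is then at most $C\Pr(A)+e^{-cN}$. By (16), $e^{\ell(v)/N}$ is tame for heavy $v$.

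### B. The realized entropy power

Let $p_\nu$ be the density of $Y_\nu$, and define

$$\mathcal V(\nu)=(\pi e)^{-1}p_\nu(Y_\nu)^{-1/N}.$$

This variable is tame and at least $\nu/e$. Its derivative $\mathcal V'$ is taken with $X$ and $Z$ fixed. Write $\mathrm{mmse}(Y)=\operatorname{tr}\mathrm{Cov}(X|Y)$, and for an interval $J$ write

$$\mathrm{drop}_JF=\sup\{F(x)-F(x'):x\le x'\text{ in }J\}.$$

**Lemma 2.** *(a) We have*

$$\mathrm E[\mathcal V'|Y]=\frac{\mathcal V}\nu\Big(1-\frac{\mathrm{mmse}(Y)}{\nu N}\Big),\qquad \mathrm E\int_I\big|\mathcal V'-\mathrm E[\mathcal V'|Y]\big|\le\frac C{\sqrt N}.$$

*(b) Suppose $\|Z\|^2\le2N$. Then $\mathcal V''\le C$. If a string has posterior at least $1-e^{-\theta}$ at $\nu$ and exactly $\frac12$ at $\nu+t$, and $J=[\nu-t,\nu+2t]\subset I$, then*

$$t\,(\mathrm{drop}_J\mathcal V'+Ct)\ge\mathcal V(\nu)\,(\theta-C)/N.\tag{18}$$

*Proof.* For a candidate input $X'$ put $Z'=(Y_\nu-X')/\sqrt\nu$ and $h(\nu)=\|Z'\|^2$. Then

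$$\nu h'=\mathrm{Re}\langle Z,Z'\rangle-\|Z'\|^2,\qquad |h'|+|h''|\le C(N+\|Z\|^2).$$

For a set $A$ of messages put $\mathcal V_A=\mathcal V\Pr(A|Y_\nu)^{-1/N}$. Then $N\ln(e\mathcal V_A/\nu)$ is minus the logarithm of the prior integral of $e^{-h}$ over $A$. Taking means and variances under the posterior restricted to $A$,

$$N\Big(\ln\frac{\mathcal V_A}\nu\Big)'=\mathrm{Mean}(h'),\qquad N\Big(\ln\frac{\mathcal V_A}\nu\Big)''=\mathrm{Mean}(h'')-\mathrm{Var}(h').$$

(a) Let $A$ contain all messages. Given $Y$, the vectors $Z,Z'$ are independent and identically distributed, with mean $\hat Z$ say. This gives the first formula, and also

$$\mathcal V'-\mathrm E[\mathcal V'|Y]=\frac{\mathcal V}{\nu N}\,\mathrm{Re}\langle Z-\hat Z,\hat Z\rangle.$$

Integrating the second derivative gives $\mathrm E\int_I\mathrm{Var}(h')\le CN$. Since $\mathrm E\,\mathrm{Var}(\|Z'\|^2)\le N$, we get $\int_I\mathrm E(\mathrm{Re}\langle Z,Z'-\hat Z\rangle)^2\le CN$. By Jensen's inequality we may replace $Z$ here by $\hat Z$. The Cauchy–Schwarz inequality finishes (a).

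(b) The formulas show that $(\ln\mathcal V_A)'$ is bounded and $(\ln\mathcal V_A)''\le C$. Hence $\mathcal V_A''\le C$ on $I$ whenever $A$ has posterior at least $\frac12$ somewhere in $I$. This applies to the set of all messages, to the set $A$ of extensions of the given string, and to $A^c$.

Both $\mathcal V_A$ and $\mathcal V_{A^c}$ are at least $\mathcal V$. They are within $C/N$ of it at $\nu$ and at $\nu+t$, respectively. Writing $[F]_x^y=F(y)-F(x)$,

$$[\mathcal V_A]_\nu^{\nu+t}\le[\mathcal V_A]_{\nu-t}^{\nu}+Ct^2\le[\mathcal V]_{\nu-t}^{\nu}+Ct^2+C/N,$$

$$[\mathcal V_{A^c}]_\nu^{\nu+t}\ge[\mathcal V_{A^c}]_{\nu+t}^{\nu+2t}-Ct^2\ge[\mathcal V]_{\nu+t}^{\nu+2t}-Ct^2-C/N.$$

The difference $\mathcal V_{A^c}-\mathcal V_A$ is at least $\mathcal V(\nu)(\theta-1)/N$ at $\nu$ and zero at $\nu+t$. Subtracting the two displays gives (18). ∎

### C. Stam's inequality at a random depth

Stam's inequality should apply to heavy prefixes even when the decoder does not trust them. To prove this, we let a genie check a sparse set of prefixes.

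Let $\sigma=N\delta/\sqrt\theta$. Let $\omega$ be uniform on $[0,1]$, independent of everything else, and included in all conditioning. The *checkpoint* $W_{[i]}$ is the shortest prefix of $W$ with $\ell\ge(i-\omega)\sigma$, or $W$ if there is none. We use $0\le i\le n=\lceil CN/\sigma\rceil$. By (16), this grid extends past every heavy string when $\|Z\|^2\le2N$.

Let $U$ be the largest $i$ for which $W_{[i]}$ is heavy. Let $G$ be the longer of $W_{[U]}$ and $\tilde v$. It is heavy and is a function of $(Y,U)$. Put

$$w=e^{\ell(G)/N}\ge\hat u,\qquad \zeta=\mathrm E\int_I\big(|\hat u-u|+w-\hat u\big)\,d\nu.$$

Let $H$ be the value of $e^{\ell/N}$ at the longest heavy prefix of $W$, and let $\bar w$ be the average of $w$ over $\omega$. With probability $\beta$, a grid point lies within $\beta\sigma$ below $N\ln H$, and then $w\ge He^{-\beta\sigma/N}$. So if $\|Z\|^2\le2N$,

$$\bar w-\hat u\ge\beta\,(H-\hat u)^+-C\beta^2\delta/\sqrt\theta\qquad\text{for all }\beta\in[0,1].\tag{19}$$

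The next two proofs involve only the law of $(W,Y_\nu)$ at each fixed $\nu$. We may therefore realize $Y=\nu O_\gamma$, where $O_s=sX+B_s$ and $B$ is a complex Brownian motion with $\mathrm E\|B_s\|^2=Ns$. Tameness then refers to $\sup_{s\le\gamma}\|B_s\|^2$. Let

$$\hat X_v(s)=\mathrm E[X\mid O_s,\ v\text{ is a prefix of }W].$$

**Lemma 3.** $\displaystyle\int_0^\infty\mathrm E\big[\mathrm{mmse}(Y)-\mathrm{mmse}(Y,U)\big]\,d\gamma\le2n.$

*Proof.* Given $Y$, reveal $U$ by asking whether each successive checkpoint takes its heavy value, stopping at the first "no". Suppose checkpoint $i-1$ equals $v$, and the heavy value $v'$ of checkpoint $i$ has conditional posterior $q>\frac12$. This question reduces the mmse on average by

$$\frac q{1-q}\|\hat X_{v'}-\hat X_v\|^2\le\frac{2q^2}{1-q}\|\hat X_{v'}-\hat X_v\|^2,$$

which is read as zero if $q=1$.

Now fix any values $v,v'$ of consecutive checkpoints. Given $v$, the posterior $q(\gamma)$ of $v'$ is a martingale whose quadratic variation has rate $2q^2\|\hat X_{v'}-\hat X_v\|^2$. Apply Itô's formula to $-(1-q)\ln(1-q)$, which lies in $[0,q]$. This gives

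$$\mathrm E\Big[\int_0^\infty\frac{q^2}{1-q}\|\hat X_{v'}-\hat X_v\|^2\,d\gamma\ \Big|\ v\Big]\le q(0).$$

Sum over $v'$, average over $v$, and sum over $i$. ∎

**Lemma 4.** *We have*

$$\mathrm E\int_I(w-\mathcal V')\le o(\delta)(\delta+\zeta),\qquad \mathrm E\int_I(\hat u-\mathcal V')^+=o(\delta).$$

*Proof. Step 1: a trial estimator.* For $q>0$ put $\alpha=(1-q)/\gamma$ and $\chi_s=1-\alpha(\gamma-s)$. Then

$$\int_0^\gamma\chi_s^{-2}ds=\frac\gamma q,\qquad\int_0^\gamma\alpha^2(\gamma-s)\chi_s^{-2}ds=\frac1q-1+\ln q.$$

Take $q=Q:=\nu w/\mathcal V$, and define $\tilde X$ and $\Delta$ by

$$\tilde X(s)=\hat X_G(s)+\alpha\big(O_\gamma-O_s-(\gamma-s)\hat X_G(s)\big),$$

$$\frac1N\int_0^\gamma\chi_s^{-2}\|X-\tilde X(s)\|^2ds=\frac1Q-1+\Delta.$$

The variables $Q$, $1/Q$ and $\Delta$ are tame. The estimator depends only on $(Y,U)$ and a Brownian bridge independent of $(W,Y)$. Given $(Y,U)$, the left side therefore has mean at least $\mathrm{mmse}(Y,U)/(\nu NQ)$. Multiplying by $w$ and using Lemma 2(a),

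$$\mathrm E[w-\mathcal V'|Y]\le\mathrm E[w\Delta|Y]+\frac{\mathcal V}{\nu^2N}\,\mathrm E\big[\mathrm{mmse}(Y)-\mathrm{mmse}(Y,U)\,\big|\,Y\big].\tag{20}$$

By Lemma 3, the last term has expected integral $O(1/\sigma)=o(\delta^2)$.

Put $\eta=\sqrt{\ln N/N}=O(\delta^{3/2})$. Since $\hat u\le\mathrm E[w|Y]$, both claims follow from (20) and Lemma 2(a) once we show, uniformly in $\nu$,

$$\mathrm E|w\Delta|\le C\eta+C\epsilon_\nu,\qquad \mathrm E[w\Delta]\le o(\delta)\big(\delta+\mathrm E|w-u|\big)+C\epsilon_\nu.\tag{21}$$

*Step 2: a formula for $\Delta$.* Put $\xi_j(s)=X-\hat X_{W^j}(s)$. Girsanov's theorem gives the identity of [17],

$$\ln\frac{p_\nu(Y|X)}{p_\nu(Y|W^j)}=\int_0^\gamma\|\xi_j\|^2ds+2\,\mathrm{Re}\int_0^\gamma\langle\xi_j,dB\rangle.$$

Unless the decoder errs, $G=W^j$ for some $j$. By Bayes' rule, the left side then equals $-N\ln Q-\ln\Pr(G|Y)+N-\|Z\|^2$. Also $X-\tilde X(s)=\chi_s\xi_j(s)-\alpha(B_\gamma-B_s)$. Expanding the square gives $\Delta=\Delta_j(Q)+O(1/N)$, where

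$$\begin{aligned}N\Delta_j(q)={}&-2\,\mathrm{Re}\int_0^\gamma\langle\xi_j,dB\rangle-2\alpha\int_0^\gamma\chi_s^{-1}\mathrm{Re}\langle\xi_j(s),B_\gamma-B_s\rangle\,ds\\&+\alpha^2\int_0^\gamma\chi_s^{-2}\big(\|B_\gamma-B_s\|^2-N(\gamma-s)\big)ds-(\|Z\|^2-N).\end{aligned}$$

For fixed $j$ and $q$, this has mean zero given $W$. We must bound the bias that arises because $j$ and $Q$ depend on the noise.

*Step 3: tail bounds.* For an adapted process $\xi$ put

$$\mathcal S(\xi)=\Big|\mathrm{Re}\int_0^\gamma\langle\xi,dB\rangle\Big|+\int_0^\gamma|\mathrm{Re}\langle\xi(s),B_\gamma-B_s\rangle|\,ds.$$

For positive $A,t$ determined by $(W,\omega)$,

$$\Pr\Big(\mathcal S(\xi)>C\sqrt{At},\ \int_0^\gamma\|\xi\|^2\le A\ \Big|\ W\Big)\le4e^{-t}.\tag{22}$$

For the first part of $\mathcal S$, this is the exponential martingale inequality. For the second, write the integrand as $\|\xi(s)\|\,|N_s|$, where $N_s$ is a centered Gaussian of variance at most $\gamma/2$. Then use the Cauchy–Schwarz inequality and Jensen's bound $\mathrm E\exp\big(\int N_s^2ds/(2\gamma^2)\big)\le\sqrt2$.

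Write $\ell_j=\ell(W^j)$. Outside an event of probability $O(N^{-2})$, the tame variables above are bounded, and the following hold for all $j,j'$ and all $q\in[1/C,C]$.

- (i) $\int_0^\gamma\|\xi_j-\xi_{j'}\|^2\le2|\ell_j-\ell_{j'}|+C\ln N$.
- (ii) $|\Delta_j(q)|+|\partial_q\Delta_j(q)|\le C\eta$.
- (iii) If $|\ell_j-\ell_{j'}|\le\sigma$, then $|\Delta_j(q)-\Delta_{j'}(q)|\le C\sqrt{\sigma\ln N}/N=o(\delta^2)$.
- (iv) $|\ln\mathcal V-\mathrm E[\ln\mathcal V|W]|\le C\eta$.

To prove (i), let $j<j'$ and call its left side $A$. Given $W^{j'}$, the log-likelihood ratio $\ln[p_\nu(Y|W^{j'})/p_\nu(Y|W^j)]$ equals $A$ plus a martingale with quadratic variation $2A$. The ratio is at most $\ell_{j'}-\ell_j$. The martingale is at least $-A/2-C\ln N$ except with probability $N^{-6}$, and there are $O(N^4)$ pairs.

Properties (ii) and (iii) follow from (22), a union bound, $\|\xi_j\|^2\le4NP$, and (i). The last two terms of $\Delta_j$ are handled by the maximal chi-square tail bound. Property (iv) is Gaussian concentration, since $N\ln\mathcal V-\|Z\|^2$ is $C\sqrt N$-Lipschitz in $Z$.

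*Step 4: centering.* For each distinct checkpoint $W^i$ put $k_i=1+|\ell_i-N\ln u|/(N\delta)$, and let $i_0$ minimize $k_i$. Any interval of length $\sigma$ contains $\ell_i$ for at most three distinct checkpoints, so $\sum_ie^{-k_i}\le C\sqrt\theta$.

Apply (22) to $\xi_i-\xi_{i_0}$, with $A=Ck_iN\delta$ and with $k_i+t$ in place of $t$, and sum over $i$. On the event (i) this gives

$$|\Delta_i(q)-\Delta_{i_0}(q)|\le C\sqrt{\delta/N}\,(k_i+\Theta)$$

for all checkpoints, where $\Pr(\Theta>t)\le C\sqrt\theta\,e^{-t}$. In particular, $\mathrm E\Theta\le C\ln\theta$.

Let $Q_0=\nu u\exp(-\mathrm E[\ln\mathcal V|W])$. The pair $(i_0,Q_0)$ does not depend on the noise, so $\mathrm E[u\,\Delta_{i_0}(Q_0)]=0$. By (iv), $|Q-Q_0|\le C(|w-u|+\eta)$. A correct $G$ lies within $\sigma$ nats of a checkpoint $W^i$ with $k_i\le2+|w-u|/\delta$. Hence, on the event of Step 3 and in the absence of an error,

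$$|w\Delta-u\Delta_{i_0}(Q_0)|\le C\eta\,(|w-u|+\eta)+o(\delta^2)+C\frac{\delta^2}{\sqrt\theta}\Big(2+\frac{|w-u|}\delta+\Theta\Big).$$

The remaining events contribute at most $C\epsilon_\nu+O(N^{-2})$ by tameness. This proves the second bound in (21), and (ii) proves the first. ∎

### D. Two losses

For each $j$, the variable $\exp\big(\|S\|^2-e^{\ell_j/K}\|S-\hat s(W^j)\|^2\big)$ is the ratio of a Gaussian density to the density of $S$ given $W^j$. It therefore has mean at most one. So with probability $1-O(N^{-2})$, for all $j$,

$$\|S-\hat s(W^j)\|^2\ge e^{-\ell_j/K}(\|S\|^2-4\ln N).$$

The variable $\|S\|^2/K-1$ has mean zero and is $O(\eta)$ except with probability $N^{-2}$. The distortion at $\nu\in I$ is thus at least

$$\mathrm E\hat u^{-b}-C\eta\,\mathrm E|\hat u-u|-C\eta^2-C\epsilon_\nu.$$

For the strong class put $x_0=\exp(I(X;Y_{\nu_-})/N)$. Mutual information is increasing and concave in $\gamma$ [16]. By the rate-distortion bound and Jensen's inequality, this class has mean distortion at least $x_0^{-b}$. Also $\mathrm E\mathcal V(\nu_-)\ge\nu_-x_0$. Since $\Phi_{\nu_-}(x_0)\ge0$, the class contributes at least $\mu\,(V(\nu_-)-\mathrm E\mathcal V(\nu_-))$ to $D-D^*$.

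At the other end, let $\phi$ be the $\mathcal{CN}(0,(P+\nu_+)I_N)$ density. Hölder's inequality and $\mathrm E[\phi(Y)/p_{\nu_+}(Y)]=1$ give

$$\mathrm E\mathcal V(\nu_+)\le(\pi e)^{-1}\big(\mathrm E\,\phi(Y)^{-1/(N-1)}\big)^{1-1/N}\le P+\nu_++\frac CN=V(\nu_+)+\frac CN.$$

Combining these three bounds with (9),

$$D-D^*\ge\mathrm E\int_I\big[\Phi_\nu(\hat u)+\mu(\mathcal V'-\hat u)\big]d\nu-o(\delta)(\delta+\zeta).\tag{23}$$

Define

$$\mathcal L=\mathrm E\int_I\big[\Phi_\nu(\hat u)+\mu(\bar w-\hat u)\big]d\nu.$$

The first term is the loss from missing the continuum. The second is the loss from layers that are heavy but are not output.

By (23) and Lemma 4, $\mathcal L\le C\delta^2+o(\delta)(\delta+\zeta)$. By (15), $\zeta\le C(\sqrt{\mathcal L}+\mathcal L)$. Hence $\mathcal L=O(\delta^2)$ and $\zeta=O(\delta)$. Using (23) and Lemma 4 again gives the first two of the following statements:

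$$D-D^*\ge\mathcal L-o(\delta^2),\qquad \mathrm E\int_I|\mathcal V'-\hat u|=o(\delta),\qquad \mathrm E\sup_I(V-\mathcal V)^+\to0.\tag{24}$$

For the third, note that $\mathrm E\int_I|\mathcal V'-u|\to0$, so the oscillation of $V-\mathcal V$ vanishes in mean. On $[\nu_-,\nu_o]$ we have $V=\nu u$, while $\mathcal V\ge\nu\,\mathrm E[\mathcal V'|Y]$ by Lemma 2(a). Thus $\mathrm E\int_{\nu_-}^{\nu_o}(V-\mathcal V)^+\to0$, and the statement follows.

### E. The local staircase

Let $\psi(\nu,z)$ be bounded and continuous. The case $\psi=0$ will give (7), and general $\psi$ will identify the optimal codes. On the active range put $F_\nu(z)=\frac12\Phi_\nu''(u)z^2+\psi(\nu,z)$, and define $\kappa_\psi(\nu)$ by

$$\int_{\mathbb R}\big(\kappa_\psi-F_\nu(z)\big)^+dz=\mu aV.\tag{25}$$

By (10), $\kappa_0=\kappa$, and in that case the integrand is supported on $|z|\le u\lambda/2$.

**Lemma 5.** *Fix $\nu_0\in(\nu_o,\nu_P)$ and $\Lambda>0$, and let $I_N=[\nu_0,\nu_0+\Lambda\delta]$. Consider any sequence of realizations such that*

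- *$\|Z\|^2\le2N$ and $\sup_I(V-\mathcal V)^+\to0$;*
- *$\int_{I_N}|\mathcal V'-\hat u|=o(\delta^2)$;*
- *the points of $I_N$ that are not secure have measure $o(\delta^2)$.*

*Then*

$$\liminf\frac1{\Lambda\delta}\int_{I_N}\Big[\frac{\Phi_\nu(\hat u)+\mu(\bar w-\hat u)}{\delta^2}+\psi\Big(\nu,\frac{\hat u-u}\delta\Big)\Big]d\nu\ \ge\ \kappa_\psi(\nu_0)-\frac{\mu V(\nu_0)}\Lambda.$$

*Proof.* Write $\nu=\nu_0+\delta x$ and $V_0=V(\nu_0)$. Obtain $p_N,u_N,H_N,w_N$ from $\mathcal V',\hat u,H,\bar w$ by subtracting $u(\nu_0)$ and dividing by $\delta$. Pass to a subsequence that attains the lower limit, which we may assume is finite.

By (15), $u_N$ is bounded in $L^1[0,\Lambda]$. The measures $\mathcal G_N=\delta^{-1}(w_N-u_N)\,dx$ have bounded mass. Since $\|p_N-u_N\|_1\to0$ and $p_N'\le C$, the functions $p_N$ are locally bounded in $(0,\Lambda)$. By Helly's theorem, along a further subsequence, $p_N\to p$ at all continuity points of a function $p$. We may also assume that $u_N\to p$ almost everywhere and locally in $L^1$, and that $\mathcal G_N\to\mathcal G$ weakly.

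*Claim.* Let $J$ be an open interval with closure in $(0,\Lambda)$. Let $d=\mathrm{drop}_J\,p$, taken over continuity points. If $d>0$, then $\mathcal G(J)\ge V_0$.

Fix a small $\tau>0$. Choose continuity points $s<s'$ in $J$ with $p(s)-p(s')>d-\tau$, and a compact interval $J'\subset J$ containing them in its interior. Since $p_N'\le C$, we have $\limsup\mathrm{drop}_{J'}\,p_N\le d$. Below, $x$ stays in a small neighborhood of $[s,s']$ inside $J'$, and constants may depend on these choices.

Call $h$ *safe* at $x$ if

$$h\,\big(\mathrm{drop}_{[x-h,x+2h]}\,p_N+Ch\big)\le(1-\tau)\,\delta V_0,$$

with $C$ as in (18). If $x$ is secure and $h$ is safe, then by (18) the string output at $x$ stays heavy on $[x,x+h]$. Thus $H_N\ge u_N(x)$ there.

The length $h_0=(1-\tau)\delta V_0/(d+\tau)$ is safe for large $N$. Longer steps are safe where $p_N$ varies slowly. To find them, let $\mathfrak m=(C'-p_N')\,dx$, where $C'$ is so large that $\mathfrak m(A)\ge\mathrm{drop}_A\,p_N+C|A|$ for all intervals $A$. Cut $J'$ into consecutive intervals $J_i$ with $|J_i|\,\mathfrak m(J_i)=\delta V_0$, discarding a last incomplete one. Then $|J_i|=O(\sqrt\delta)$ and $\sum_i|J_i|^{-1}=O(1/\delta)$. Define the 1-Lipschitz function

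$$r(x)=\min_i\big(|J_i|+\mathrm{dist}(x,J_i)\big).$$

Integrating term by term gives $\int r^{-2}\le3\sum_i|J_i|^{-1}=O(1/\delta)$.

For $h=r(x)/8$, every $J_i$ that meets $[x-h,x+2h]$ has length at least $3r(x)/4$. At most two do so, and hence $h\,\mathfrak m([x-h,x+2h])\le\delta V_0/3$. So $r(x)/8$ is also safe.

Introduce a coordinate $y$ by $dx/dy=\max\{h_0,r(x)/9\}$. Since $r$ is 1-Lipschitz, a unit step in $y$ starting at $x$ has length at most $\max\{h_0,r(x)/8\}$, which is safe. Over such a step, $dx/dy$ varies by a factor of at most $e^{1/9}$.

Let $\tilde u$ be $u_N$ clipped to $[p(s'),p(s)]$. At each secure $y$,

$$(H_N-u_N)^+(y+1)\ge\tilde u(y)-\tilde u(y+1).$$

The remaining points have $y$-measure $o(\delta)/h_0=o(1)$.

Because $u_N\to p$ locally in $L^1$, some unit step near $s$ has a mean of $\tilde u$ within $\tau$ of $p(s)$. The same holds near $s'$. Integrating the last inequality between these two steps, the right side telescopes, and

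$$\int(H_N-u_N)^+dy\ge d-3\tau-o(1).$$

Now apply (19) with $\beta=h_0\,dy/dx\le1$. This gives

$$\mathcal G_N(J')\ge\frac{h_0}\delta\int(H_N-u_N)^+dy-\frac{Ch_0^2}{\delta\sqrt\theta}\int r^{-2}dx\ge(1-\tau)V_0\,\frac{d-3\tau}{d+\tau}-o(1).$$

Since $J'$ is compact, the bound passes to $\mathcal G$. Letting $\tau\to0$ proves the claim.

Suppose $\mathcal G$ has $m$ atoms of mass at least $V_0$ in $(0,\Lambda)$. By the claim, $p$ is nondecreasing on each of the $m+1$ complementary intervals. There $z(x)=p(x)+a(\nu_0)x$ grows at rate at least $a(\nu_0)$. By (25), the integral of $\kappa_\psi-F_{\nu_0}(z(x))$ over each interval is at most $\mu V_0$. Hence

$$\int_0^\Lambda F_{\nu_0}(z(x))\,dx+\mu\,\mathcal G([0,\Lambda])\ge\kappa_\psi\Lambda-(m+1)\mu V_0+m\mu V_0.$$

Since $(\hat u-u)/\delta\to z(x)$ almost everywhere, Fatou's lemma completes the proof. ∎

### F. Proofs of the theorems

By (17), (24) and Fubini's theorem, every subsequence has a further subsequence along which the hypotheses of Lemma 5 hold almost surely for almost every $\nu_0$. Integrate over $\nu_0$, apply Fatou's lemma, and let $\Lambda\to\infty$. We obtain

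$$\liminf\Big[\frac{\mathcal L}{\delta^2}+\mathrm E\int_{\nu_o}^{\nu_P}\psi\Big(\nu,\frac{\hat u-u}\delta\Big)d\nu\Big]\ge\int_{\nu_o}^{\nu_P}\kappa_\psi\,d\nu.\tag{26}$$

With $\psi=0$, this and (24) prove the lower bound in (7).

Suppose the codes attain (7), so that $\mathcal L/\delta^2\to\int\kappa$. By (25), $|\kappa_{t\psi}-\kappa|\le|t|\sup|\psi|$. The derivative of $\kappa_{t\psi}$ at $t=0$ is the average of $\psi(\nu,\cdot)$ over $[-u\lambda/2,u\lambda/2]$. Apply (26) to $t\psi$, and let $t\to0$ from both sides. It follows that $(\hat u-u)/\delta$ is asymptotically uniform on this interval, jointly with $\nu$. Since $\hat R=\ln\hat u$ with probability tending to one, the first property in Theorem 1 follows.

For the second property, measure rates in the coordinate $\delta^{-1}\int dR/\lambda$. The range of $R(\gamma)$ then has length $M^*$. By the first property, all but a vanishing expected fraction of this range lies within $\frac12+o(1)$ of one of the $M+1$ rates $\ell(W^j)/N$. Hence $M\ge(1-o(1))M^*$. This proves Theorem 1.

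For Theorem 2, replace $x^{-b}$ by $-\ln x$ in (9), and take $\mu=g(\nu_P)$. Then (15) holds, and (10) holds with $g$ in place of $bg\,u^{-b}$. Section IV applies without Lemma 1. In the converse, only the two source bounds in Section V-D change.

- For $\nu\in I$, (16) bounds the expected correct rate by $\mathrm E\ln\hat u+C\epsilon_\nu+C/N$.
- For the strong class, data processing shows that $\Pr(\hat v|Y)\ell(\hat v)-\ln2$ is at most the divergence between the posterior and the prior of $W$. The mean correct rate of this class is therefore at most $\ln x_0+(\ln2)/N$.

These give (23) for the rate loss, and the rest of the proof is unchanged. ∎

## VI. Rayleigh Fading with Diversity

With diversity order $L$ and unit mean gain, $f(\gamma)\propto\gamma^{L-1}e^{-L\gamma}$. Assumption A holds, and (6) becomes

$$\lambda(\gamma)=\Big(\frac{12\,(L+1-L\gamma)\,(1+\gamma T(\gamma))}{(1+b)^2}\Big)^{1/3}.$$

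The layer decoded at gain $\gamma$ carries about $N\delta\lambda(\gamma)$ nats. It was observed in [1] that $T(\gamma)$ does not depend on $P$ within the active range. The same is therefore true of the layer sizes, to leading order. Extra power only appends layers at the weak end.

For expected capacity with $L=1$, we have $1+\gamma T=1/\gamma$, $\gamma_o=1$ and $\gamma_P=2/(1+\sqrt{1+4P})$. Theorem 2 gives

$$\bar R^*-\bar R(N,\epsilon)\sim\Big(\frac{9\,\theta^2}{32N^2}\Big)^{1/3}\int_{\gamma_P}^1\Big(\frac{2-\gamma}\gamma\Big)^{2/3}e^{-\gamma}\,d\gamma,$$

$$M^*=\Big(\frac N{12\,\theta}\Big)^{1/3}\int_{\gamma_P}^1\Big(\frac{2-\gamma}\gamma\Big)^{2/3}d\gamma.$$

Thus $M^*<1.9\,(N/\theta)^{1/3}$ at every SNR. At $P=10$ dB, $N=1000$ and $\epsilon=10^{-6}$, the formula gives $M^*\approx2.6$. This figure is only an illustration, since we have not bounded the remainder at a specific $N$.

Finally, as $b\to0$, the coefficient in (7) divided by $b$ tends to the coefficient in (8). The connection between expected distortion and expected capacity found in [1] therefore persists at second order.

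## VII. Conclusion

Under Assumption A and for $e^{-o(N)}\le\epsilon\le N^{-2/3}$, we determined the exact second-order terms of the minimum expected distortion and the expected capacity of layered codes. At finite blocklength the continuum gives way to a staircase with explicit step sizes, and every second-order optimal code has the same limiting rate error. In the code we constructed, one third of the loss comes from the staircase and two thirds from error detection. Source coding contributes only at lower order.

Two questions remain outside these results. One is the range $\epsilon>N^{-2/3}$, where erroneous outputs can themselves affect the second-order term. The other is general joint source-channel coding with analog reconstruction, for which the first-order limit can already be smaller than $D^*$.
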